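# The Uniformly Best Safe Policy for Baseline Bootstrapping

Claude

*Autonomous unpublished manuscript*

## Abstract

Safe policy improvement with baseline bootstrapping (SPIBB) copies the baseline's action probabilities on rarely seen state-action pairs. We ask what a safe policy has to copy when nothing is assumed about those pairs, not even a reward bound. It must reproduce the law of the table that counts their transitions, but it may change the order of the transitions. It follows that one safe policy is at least as good as every other safe policy, in every admissible MDP simultaneously. Running this policy is NP-hard. We therefore give a polynomial-time policy that is also exactly safe and dominates all safe stationary policies. When the known states communicate, it earns a fraction $1-O(T^{-1/2})$ of the gain of an oracle that knows the MDP, where $T$ is the expected number of entries into the known region. This rate is optimal, already on a two-state problem where no safe stationary policy gains anything.

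## 1. Introduction

In batch Reinforcement Learning, a dataset usually describes some state-action pairs well and others hardly at all. SPIBB (Anonymous; later version Laroche et al., 2019) optimizes on the first kind. On the second kind, the *bootstrapped* pairs, it copies the action probabilities of a baseline policy. Its authors want this rule to be safe whichever policy collected the data. They also suggest that it keeps useful exploration going for the next batch.

Copying probabilities does not control how often the bootstrapped pairs are reached, because a change on the known pairs redirects the traffic. So what must be copied? And among the policies that copy it, is there a best one?

One would expect not. Under uncertainty that the data cannot resolve, different decision criteria normally select different policies (Xie et al., 2022). We show that a best policy does exist when the known pairs are given and the bootstrapped pairs are unrestricted.

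Section 2 sets up this model. Section 3 identifies what must be copied, constructs the best safe policy and a tractable variant, and discusses earlier work. Section 4 analyses an example that separates these policies from stationary ones and shows that our rate is tight. Section 5 concludes. The Appendix contains the proofs.

## 2. Background

### 2.1. The MDP framework

The state set $\mathcal X$ is finite, each state has a set of actions drawn from a finite set $\mathcal A$, and the initial state is $x_0$. A transition may end the episode by entering a terminal state $x_f\notin\mathcal X$.

We read the discount $\gamma\in(0,1)$ as the probability that the episode continues after each step. The return $\rho(\pi,M)$ is then the expected total reward. We write $d_M^\pi(v)$ for the expected number of executions of the pair $v$. The baseline $\pi_b$ is stationary and known, and the *gain* of $\pi$ is
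$$\Delta(\pi,M)=\rho(\pi,M)-\rho(\pi_b,M).$$

Let $\mathfrak B$ be the set of bootstrapped pairs. For each *known* pair $v\notin\mathfrak B$, we are given the transition law $P(\cdot|v)$ and the mean reward $R(v)$. Proposition 2 treats the case where these are estimates.

A *bootstrapped transition* is a triple $z=(u,r,y)$ consisting of a pair $u\in\mathfrak B$, a real reward and a next state. The admissible set $\Xi$ contains every MDP obtained by giving each $u\in\mathfrak B$ a finitely supported law for $(r,y)$. We write $\theta(z)$ for the probability of $z$ given its pair.

Policies may randomize and may depend on all past states, actions and bootstrapped rewards. In particular, they may learn during deployment.

### 2.2. Safety criteria

A policy is *safe* if $\Delta(\pi,M)\ge0$ for all $M\in\Xi$. Petrik et al. (2016) propose the criterion
$$\max_\pi\ \inf_{M\in\Xi}\Delta(\pi,M).\tag{1}$$
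SPIBB starts instead from a nominal model $\widehat M\in\Xi$ and a tolerance $\zeta\ge0$:
$$\max_\pi\ \rho(\pi,\widehat M)\quad\text{s.t.}\quad\Delta(\pi,M)\ge-\zeta\ \text{ for all }M\in\Xi.\tag{2}$$
Both works use stationary policies and assume a bound on unseen rewards. We drop both restrictions. Proposition 3 recovers our model as the limit of large reward bounds, in which one unseen outcome can outweigh any known gain.

## 3. SPI with Count Bootstrapping

### 3.1. What a safe policy must copy

The *table* of an episode records how many times each bootstrapped transition occurred, without their order.

**Theorem 1** (Characterization)**.** *For any policy $\pi$, the following are equivalent.*

1. *$\inf_{M\in\Xi}\Delta(\pi,M)>-\infty$.*
2. *In every $M\in\Xi$, $d^\pi_M=d^{\pi_b}_M$ on $\mathfrak B$.*
3. *In every $M\in\Xi$, the table has the same law under $\pi$ and $\pi_b$.*

We call such a policy *faithful*. Every safe policy is faithful. The table is a sufficient statistic for $\theta$, so a faithful policy also gathers exactly the baseline's information for the next batch.

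### 3.2. Count-based SPIBB

Cut the episode into *segments* after each bootstrapped transition. If segments start according to a measure $m$ on $\mathcal X$, their expected pair counts belong to the flow polytope
$$\mathcal Q(m)=\Big\{q\ge0:\ \sum_aq(x,a)=m(x)+\gamma\sum_{v\notin\mathfrak B}q(v)P(x|v)\ \text{ for all }x\in\mathcal X\Big\}.$$
Conversely, each $q\in\mathcal Q(m)$ is generated from $m$ by the stationary policy that plays $a$ in $x$ with probability proportional to $q(x,a)$ (Puterman, 1994, Section 6.9). Where $q(x,\cdot)=0$, we let this policy follow $\pi_b$.

Let $b_m$ be the baseline's flow, which is linear in $m$. Define the linear program
$$G(m)=\max\Big\{\sum_{v\notin\mathfrak B}\big(q(v)-b_m(v)\big)R(v):\ q\in\mathcal Q(m),\ q=b_m\text{ on }\mathfrak B\Big\}.\tag{3}$$
Let $\sigma[m]$ be the stationary policy of an optimal flow, chosen by a fixed rule. Let $K(y,u)=b_{\delta_y}(u)$ be the probability that a baseline segment started at $y$ ends by executing $u\in\mathfrak B$.

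A *word* $w=z_1\cdots z_n$ is a sequence of non-terminal bootstrapped transitions $z_i=(u_i,r_i,y_i)$. With $y_0=x_0$, put
$$y(w)=y_n,\qquad\theta^w=\prod_i\theta(z_i),\qquad\beta(w)=\gamma^n\prod_iK(y_{i-1},u_i).$$
The baseline starts a segment after the word $w$ with probability $\theta^w\beta(w)$. For a finite set $S$ of words, put
$$m_S=\sum_{w\in S}\beta(w)\,\delta_{y(w)}.$$
We identify a table $c$ with the set of words having those counts. These words share one value $\theta^c$, and $m_c$ does not depend on $\theta$.

> **Algorithm 1: Count-SPIBB, $\pi^{\rm cnt}$**
>
> Keep the table $c$ of the bootstrapped transitions seen so far in the episode, and act according to $\sigma[m_c]$.

**Theorem 2** (Uniform optimality of Count-SPIBB)**.** *The policy $\pi^{\rm cnt}$ is safe. For every faithful $\pi$ and every $M\in\Xi$,*
$$\Delta(\pi,M)\ \le\ \Delta(\pi^{\rm cnt},M)=\sum_c\theta^c\,G(m_c).$$
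*In particular, $\pi^{\rm cnt}$ solves (1), and it solves (2) for every $\widehat M$ and every $\zeta\ge0$.*

Two histories with the same table have a probability ratio that is free of $\theta$. Extra traffic towards a bootstrapped pair after one of them can therefore be offset exactly after the other.

The theorem also settles whether any improvement is possible. Link two states $y,y'$ if $K(y,u)K(y',u)>0$ for some $u$, and call the connected components *classes*.

**Proposition 1** (Improvability)**.** *Suppose that $K(x_0,\cdot)\neq0$. Some safe policy has positive gain in some $M\in\Xi$ if and only if $G(\mathbf 1_C)>0$ for some class $C$. If $K(x_0,\cdot)=0$, the condition is $G(\delta_{x_0})>0$.*

This test takes polynomial time. Attaining the optimum is harder.

**Theorem 3** (Hardness)**.** *Fix a rational $\gamma$. Given an instance and a history, it is NP-hard to compute the action probabilities of a uniformly best safe policy, whichever such policy is chosen.*

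### 3.3. Rotation-based SPIBB

The difficulty comes from summing over all orderings of a table. Our second algorithm sums only over the set $[w]$ of cyclic rotations of a stored word $w$. This word is a rearrangement of the observed one, maintained so that it has the baseline's law.

> **Algorithm 2: Rotation-SPIBB, $\pi^{\rm rot}$**
>
> Start with the empty word $w$, and repeat until the episode ends:
> 1. Follow $\sigma[m_{[w]}]$ until a bootstrapped transition $z=(u,r,y)$ occurs.
> 2. Draw $w'\in[w]$ with probability proportional to $\beta(w')K(y(w'),u)$. If all weights vanish, take $w'=w$.
> 3. Replace $w$ by $w'z$.

Each segment costs one linear program. For rational inputs, the time per step is polynomial in the instance size and the elapsed time.

**Theorem 4** (Safe policy improvement of Rotation-SPIBB)**.** *The policy $\pi^{\rm rot}$ is safe. In every $M\in\Xi$, it is at least as good as every faithful stationary policy.*

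We now compare it with an oracle that knows $M$ and has to match the baseline's use of $\mathfrak B$ only in that one MDP:
$$\Delta^{\rm or}(M)=\max\{\Delta(\pi,M):\ d^\pi_M=d^{\pi_b}_M\text{ on }\mathfrak B\}.$$
By Theorem 1, this bounds the gain of every safe policy.

Let $\mathcal Y$ be the set of states that have a known action. Let $h(y,x)$ be the probability that a baseline segment started at $y$ visits $x$.

**Theorem 5** (Near optimality of Rotation-SPIBB)**.** *Suppose that $x_0\in\mathcal Y$ and that $h(y,x)\ge\alpha>0$ for all $x,y\in\mathcal Y$. For $M\in\Xi$, let $T$ be the expected number of baseline segments that start in $\mathcal Y$. Then*
$$\Delta(\pi^{\rm rot},M)\ \ge\ \max\left\{\alpha,\ 1-\frac{21}{\alpha^3}\sqrt{\frac{\ln(2e|\mathcal X|)}{T}}\right\}\Delta^{\rm or}(M).$$

The hypothesis involves only the known pairs and the baseline, so it can be checked before deployment.

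Finally, suppose that the known pairs are estimated. Let the true MDP $M^*$ have finitely supported rewards bounded by $R_{max}$, and put $V_{max}=R_{max}/(1-\gamma)$. Take an integer
$$N_\wedge\ge\frac2{\epsilon^2}\ln\frac{2^{|\mathcal X|+1}|\mathcal X||\mathcal A|}{\delta}.$$
Bootstrap the pairs with fewer than $N_\wedge$ samples, and estimate every other pair from its first $N_\wedge$ samples.

**Proposition 2** (Finite datasets)**.** *Whichever policy collected the data, the following holds with probability at least $1-\delta$. Both algorithms have gain at least $-2\epsilon V_{max}/(1-\gamma)$ in $M^*$. Moreover, no policy that is safe for the estimated model outperforms $\pi^{\rm cnt}$ in $M^*$ by more than $2\epsilon V_{max}/(1-\gamma)$.*

### 3.4. Discussion

Our policies remain safe if unseen rewards are known to be bounded. Our optimality claim then holds only in the limit. Let $\Xi_\Lambda\subset\Xi$ restrict the bootstrapped rewards to $[-\Lambda,\Lambda]$.

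**Proposition 3** (Bounded rewards)**.** *Fix $\widehat M$ and $\zeta$. The value of (2) with $\Xi_\Lambda$ in place of $\Xi$ decreases to $\rho(\pi^{\rm cnt},\widehat M)$ as $\Lambda\to\infty$.*

The closest works are SPIBB and Petrik et al. (2016). The latter prove that their version of (1) is NP-hard and solve it when the baseline's transitions are known. Xie et al. (2022) analyse (1) over general model classes, and Engelen et al. (2026) give further hardness results for robust regret. Successors of SPIBB soften its constraint (Nadjahi et al., 2019), reduce its threshold (Wienhöft et al., 2023), or act only at well-sampled states using the baseline's own trajectories (Sharma et al., 2024). The methods just listed return stationary policies. Whenever such a policy is safe on $\Xi$, Theorem 4 says that $\pi^{\rm rot}$ dominates it. We know of no earlier result giving a uniformly best safe policy.

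Several ideas are borrowed:

- Hiding a large reward in a rare event is the argument of Bahadur and Savage (1956).
- Theorems 1 and 2 follow the pattern of Lehmann and Scheffé (1950), where completeness turns a constraint for all parameter values into one constraint per value of a sufficient statistic.
- Obtaining exact validity from an unordered summary is the principle of conformal prediction (Vovk et al., 2005). Cyclic shifts (Chernozhukov et al., 2018) and likelihood weights (Tibshirani et al., 2019) have both been used there.
- Improving a matching while preserving its output distribution appears in mechanism design (Hartline et al., 2011).

## 4. Analytical evaluation

### 4.1. A two-state setting

There are two states, $1$ and $2$, with $x_0=1$. Each has three actions:

- *Switch* is known. It moves to the other state and pays $0$.
- *Stay* is known. It remains in place and pays $1$.
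- *Probe* is bootstrapped.

The baseline switches or probes with probability $1/2$ each. Theorem 5 applies with $\alpha=\gamma/2$.

### 4.2. Failure of probability copying

Suppose that the dataset contains no probe and that both probes receive the same default value. Then $\Pi_b$-SPIBB keeps the probe probability and replaces switching by staying.

Let $\gamma=1/2$, and let the probes terminate with reward $-10$ in state $1$ and $+10$ in state $2$. The baseline returns $-4$ and $\Pi_b$-SPIBB returns $-6$, although the known pairs are estimated without error. So the bound of Proposition 2, which Theorem 5 of the SPIBB manuscript claims for $\Pi_b$-SPIBB, fails for that algorithm on off-policy data.

### 4.3. Results

Now let $M$ send each probe to a uniformly random state with reward $0$. Then $T=\frac{2-\gamma}{2(1-\gamma)}$.

**Theorem 6** (Separation and tightness)**.** *In this setting, $\pi_b$ is the only safe stationary policy. For $\gamma\ge2/3$, we have $(T-1)/2\le\Delta^{\rm or}(M)\le T+1$, and every safe policy satisfies*
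$$\Delta(\pi,M)\le\Delta^{\rm or}(M)-\sqrt T/42+1.$$

As $\gamma\to1$, both of our algorithms therefore earn a fraction $1-\Theta(\sqrt{1-\gamma})$ of the oracle's gain, while safe stationary policies earn none of it.

Theorem 5 needs some communication hypothesis. Consider a variant in which the baseline moves from each state $x\in\{1,2\}$ to a separate state $o_x$ that has only a probe. The one alternative action moves to $o_{3-x}$ and pays $1$. If probes lead uniformly to $\{1,2\}$, the oracle gains $T-1$. By Proposition 1, no safe policy gains anything.

## 5. Conclusion and future work

When the bootstrapped pairs are unrestricted, safety fixes the law of their transition counts and leaves their order free. This yields a uniformly best safe policy, and cyclic rotations attain its rate in polynomial time when the known states communicate. We have not determined the right dependence on $\alpha$. Another open case is the one-sided model, in which unseen rewards are bounded above but not below.

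## Bibliography

Anonymous. Safe policy improvement with baseline bootstrapping. Manuscript.

Bahadur, R. and Savage, L. The nonexistence of certain statistical procedures in nonparametric problems. *Ann. Math. Statist.*, 1956.

Chernozhukov, V., Wüthrich, K., and Zhu, Y. Exact and robust conformal inference methods for predictive machine learning with dependent data. *COLT*, 2018.

Engelen, K., Junges, S., Pérez, G., and Suilen, M. Adaptive policy portfolios for robust Markov decision processes. arXiv:2608.17929, 2026.

Glynn, P. and Ormoneit, D. Hoeffding's inequality for uniformly ergodic Markov chains. *Statist. Probab. Lett.*, 2002.

Hartline, J., Kleinberg, R., and Malekian, A. Bayesian incentive compatibility via matchings. *SODA*, 2011.

Laroche, R., Trichelair, P., and Tachet des Combes, R. Safe policy improvement with baseline bootstrapping. *ICML*, 2019.

Lehmann, E. and Scheffé, H. Completeness, similar regions, and unbiased estimation. *Sankhyā*, 1950.

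Nadjahi, K., Laroche, R., and Tachet des Combes, R. Safe policy improvement with soft baseline bootstrapping. arXiv:1907.05079, 2019.

Papadimitriou, C. and Steiglitz, K. On the complexity of local search for the traveling salesman problem. *SIAM J. Comput.*, 1977.

Petrik, M., Ghavamzadeh, M., and Chow, Y. Safe policy improvement by minimizing robust baseline regret. *NIPS*, 2016.

Puterman, M. *Markov Decision Processes*. Wiley, 1994.

Sharma, A., Benac, L., Parbhoo, S., and Doshi-Velez, F. Decision-point guided safe policy improvement. arXiv:2410.09361, 2024.

Tibshirani, R., Barber, R., Candès, E., and Ramdas, A. Conformal prediction under covariate shift. *NeurIPS*, 2019.

Vovk, V., Gammerman, A., and Shafer, G. *Algorithmic Learning in a Random World*. Springer, 2005.

Weissman, T., Ordentlich, E., Seroussi, G., Verdú, S., and Weinberger, M. Inequalities for the $L_1$ deviation of the empirical distribution. HP Labs report, 2003.

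Wienhöft, P., Suilen, M., Simão, T., Dubslaff, C., Baier, C., and Jansen, N. More for less: safe policy improvement with stronger performance guarantees. *IJCAI*, 2023.

Xie, T., Bhardwaj, M., Jiang, N., and Cheng, C.-A. ARMOR: a model-based framework for improving arbitrary baseline policies with offline data. arXiv:2211.04538, 2022.

## A. Proofs for Count-SPIBB (Sections 3.1 and 3.2)

### A.1. Preliminaries

**Lemma 1.** *The function $G$ is nonnegative, positively homogeneous and superadditive, hence monotone. If $\lambda\ge0$ and $b_{m'}\ge\lambda b_m$ on the known pairs, then $G(m')\ge\lambda G(m)$.*

*Proof.* The flow $b_m$ is feasible in (3), and feasible flows can be scaled and added. For the last claim, if $q$ is optimal for $m$, then $b_{m'}+\lambda(q-b_m)$ is feasible for $m'$. ∎

Fix a policy $\pi$. The probability of a history with word $w$ is $\theta^w$ times a factor free of $\theta$. That factor is a product of action probabilities, known transition probabilities and powers of $\gamma$.

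Summing over histories, the expected pair counts in the segment that follows table $c$ are $\theta^cq_c^\pi$. The starting measure of this segment is $\theta^cm_c^\pi$. Neither $q_c^\pi$ nor $m_c^\pi$ depends on $\theta$, and both vanish if $c$ contains a terminal transition. We have
$$d^\pi_M=\sum_c\theta^cq_c^\pi,\qquad q^\pi_c\in\mathcal Q(m_c^\pi).\tag{4}$$
For the empty table, $m_0^\pi=\delta_{x_0}$. For any other table without terminal transitions, splitting on the last transition gives
$$m_c^\pi=\gamma\sum_{z=(u,r,y):\,c(z)>0}q^\pi_{c-z}(u)\,\delta_y.\tag{5}$$
For the baseline, $m_c^{\pi_b}=m_c$ and $q_c^{\pi_b}=b_{m_c}$.

### A.2. Characterization (Theorem 1)

We add a fourth equivalent condition:
$$q_c^\pi=q_c^{\pi_b}\ \text{ on }\mathfrak B,\quad\text{for every table }c.\tag{$*$}$$

*1 implies 2.* Fix $M$, a pair $u\in\mathfrak B$ and a sign $s$. Let $M_\eta$ behave like $M$, except that with probability $\eta$ the pair $u$ terminates with reward $s\eta^{-2}$. Under any policy, the two processes can be coupled to agree for $t$ steps with probability at least $1-t\eta$. Hence the occupancies converge as $\eta\to0$, and
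$$\Delta(\pi,M_\eta)=\frac s\eta\Big(d^\pi_M(u)-d^{\pi_b}_M(u)+o(1)\Big)+O(1).$$
If the two occupancies differ, one choice of $s$ sends the gain to $-\infty$.

*2 implies $(*)$.* Fix a nonempty finite set $Z$ of non-terminal bootstrapped transitions. Every $\theta\in(0,1/|Z|)^Z$ defines an admissible MDP, in which the remaining probability terminates with reward $0$. By (4), for $u\in\mathfrak B$, the two occupancies of $u$ are convergent power series in $\theta$ that agree on an open box. Their coefficients agree. Since $Z$ is arbitrary, $(*)$ follows.

*$(*)$ implies 3.* The episode ends with table $c$ if it reaches $c$ and executes no further bootstrapped pair. This has probability
$$\theta^c\Big(\sum_{z=(u,r,y):\,c(z)>0}q_{c-z}^\pi(u)-\sum_{u\in\mathfrak B}q_c^\pi(u)\Big),$$
where the first sum is replaced by $1$ for the empty table. The expression involves only values on $\mathfrak B$.

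*3 implies 2* by taking expectations.

*2 implies 1* because the bootstrapped rewards cancel:
$$\Delta(\pi,M)=\sum_{v\notin\mathfrak B}\big(d_M^\pi(v)-d_M^{\pi_b}(v)\big)R(v)\ge-\frac{2\|R\|_\infty}{1-\gamma}.\tag{6}$$
∎

### A.3. Uniform optimality (Theorem 2)

If $\pi$ is faithful, then $(*)$ and (5) give $m_c^\pi=m_c$. By (4) and $(*)$, the flow $q_c^\pi$ is feasible in (3) for $m_c$. Inserting (4) into (6) yields $\Delta(\pi,M)\le\sum_c\theta^cG(m_c)$.

For $\pi^{\rm cnt}$, we use induction on the size of $c$. If $(*)$ holds for smaller tables, then (5) shows that the starting measure is $m_c$. Every segment that follows table $c$ is played by the same stationary policy $\sigma[m_c]$. Their total flow is therefore the optimal flow in (3), which satisfies $(*)$.

So $\pi^{\rm cnt}$ is faithful and attains the bound. It is safe because $G\ge0$. By Theorem 1, an unfaithful policy has value $-\infty$ in (1) and is infeasible in (2). ∎

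### A.4. Improvability (Proposition 1)

By Theorem 2, improvement is possible exactly when $G(m_c)>0$ for some $c$. If $K(x_0,\cdot)=0$, only the empty table has $m_c\neq0$. Otherwise, by Lemma 1, it suffices to show that every $m_c$ is supported in one class, and that every class is the support of some $m_c$.

Take a word with $\beta(w)>0$ and a class $C$. Then $y_{i-1}\in C$ if and only if $K(y,u_i)>0$ for some $y\in C$. Hence
$$\mathbf 1\{y_n\in C\}=\#\{0\le i\le n:y_i\in C\}-\#\{1\le i\le n:K(y,u_i)>0\text{ for some }y\in C\}.$$
The right side depends only on the table, which proves the first claim.

For the second, choose $u_0$ with $K(x_0,u_0)>0$ and a spanning tree of $C$. Label each edge $e$ by a pair $u_e$ that links its endpoints. Root the tree at any $x\in C$, and let $e(y)$ be the edge from $y$ to its parent. Concatenate the blocks $(u_0,0,y)(u_{e(y)},0,x_0)$ over $y\in C\setminus\{x\}$, and append $(u_0,0,x)$. This word has positive weight and ends at $x$. Its table does not depend on $x$. ∎

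### A.5. Hardness (Theorem 3)

Given a graph together with a Hamiltonian path $1,\dots,n$, where $n\geq3$, it is NP-complete to decide whether the graph has a Hamiltonian cycle (Papadimitriou & Steiglitz, 1977).

Orient every edge both ways, and add two vertices $+$ and $-$. Add the arcs $n\to+$, $+\to-$ and $-\to+$, and an arc $j\to-$ for each neighbour $j$ of $1$.

Each vertex $j$ gets two states, $y_j$ and $o_j$. The only action at $o_j$ is a bootstrapped pair $u_j$. The known actions are as follows, with reward $0$ unless stated.

- From $x_0$, the only action moves to $o_1$.
- From $y_j$ with $1\le j\le n$, the only action moves to $o_k$ with probability $1/(n+1)$ for each arc $j\to k$. The arc $n\to+$ is an exception and has probability $(n+1)^{-n}$. The remaining probability terminates.
- From $y_\pm$, the baseline moves to $o_\mp$. A second action, *deviating*, moves to $o_\pm$ and pays $1$.

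Let $M$ send each $u_j$ to $y_j$ with reward $0$, and let $c$ contain each of these transitions once. The words of positive weight in $c$ are the directed Hamiltonian paths from $1$. They end with $(+,-)$ or with $(-,+)$. The second kind exists exactly when the original graph has a Hamiltonian cycle.

A feasible flow for $m_c$ deviates with equal mass at $y_+$ and $y_-$. If there is no cycle, then $m_c(y_+)=0$ and no deviation is possible. If there is a cycle, then
$$m_c(y_+)\ge\gamma^{2n+4}(n+1)^{-n}\ge m_c(y_-),$$
so an optimal flow deviates with all the mass at $y_-$.

Consider the history that follows $1,\dots,n,+,-$. It has positive probability in $M$ under every faithful policy. Indeed, its only earlier choice is at $y_+$, after a table that gives no mass to $y_-$, and so deviation is infeasible there. At the end of this history, a uniformly best safe policy deviates with probability $1$ if the cycle exists, and with probability $0$ otherwise. ∎

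## B. Proofs for Rotation-SPIBB (Sections 3.3 and 3.4)

### B.1. Safe policy improvement (Theorem 4)

We claim that a segment starts with stored word $w$ with probability $\theta^w\beta(w)$. Such a segment starts at $y(w)$, since the last stored transition is the last observed one. The claim holds for the empty word.

Assume that it holds for all words of a rotation class $S$. These words share one value $\theta^S$. Their segments have starting measure $\theta^Sm_S$ and are all played by $\sigma[m_S]$. They therefore execute $u\in\mathfrak B$ with total probability
$$\theta^Sb_{m_S}(u)=\theta^S\sum_{w'\in S}\beta(w')K(y(w'),u).$$
Step 2 assigns to each $w'$ its own term of this sum. Multiplying that term by $\gamma\theta(z)$ gives $\theta^{w'z}\beta(w'z)$, which completes the induction.

Summing the display over $S$ shows that $\pi^{\rm rot}$ is faithful. By (6) and superadditivity,
$$\Delta(\pi^{\rm rot},M)=\sum_S\theta^SG(m_S)\ \ge\ \sum_w\theta^w\beta(w)G(\delta_{y(w)})\ \ge\ 0.\tag{7}$$

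Now let $\sigma$ be faithful and stationary. If $K(x_0,\cdot)=0$, its gain is at most $G(\delta_{x_0})$ and we are done. Otherwise, apply $(*)$ to the tables of size $0$ and $1$. This shows that $\sigma$ has the same kernel $K$ as the baseline from every state. So its word weights are $\beta(w)$, and its flow from each $\delta_y$ is feasible in (3). Its gain is thus at most the second sum in (7). ∎

### B.2. Near optimality (Theorem 5)

*Step 1: the oracle.* Let $\bar m=\sum_w\theta^w\beta(w)\delta_{y(w)}$ be the total starting measure of the baseline's segments. It equals $\delta_{x_0}$ plus the flow that re-enters through $\mathfrak B$. The feasible flows for $\bar m$ in (3) are therefore exactly the occupancies in $M$ that agree with the baseline's on $\mathfrak B$. Hence $\Delta^{\rm or}(M)=G(\bar m)$.

Write $h_x=h(\cdot,x)$. For a known pair $(x,a)$, the Markov property gives
$$b_m(x,a)=\langle m,h_x\rangle\, b_{\delta_x}(x,a),$$
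and $h_x$ vanishes outside $\mathcal Y$. By Lemma 1, $G(m)$ depends only on the restriction of $m$ to $\mathcal Y$. With $p=\bar m|_{\mathcal Y}/T$, we get $\Delta^{\rm or}(M)=TG(p)$.

Put $\|\nu\|=\max_{x\in\mathcal Y}|\langle\nu,h_x\rangle|$. Since $\alpha\le h_x\le1$ on $\mathcal Y$, Lemma 1 gives, for every distribution $\mu$ on $\mathcal Y$,
$$G(\mu)\ge\max\{\alpha,\ 1-\|\mu-p\|/\alpha\}\,G(p).\tag{8}$$

*Step 2: the rotation weights.* Run the baseline in $M$. Number the segments that start in $\mathcal Y$ by $0,\dots,L-1$, so that $\mathbb EL=T$. Let segment $k$ start at $Y_k$, and let $U_k$ be the bootstrapped pair that ends it, if there is one.

Let $w$ be the word that precedes segment $k$, and let $\mu_k$ be the normalized restriction of $m_{[w]}$ to $\mathcal Y$. The equality in (7) becomes
$$\Delta(\pi^{\rm rot},M)=\mathbb E\sum_{k<L}G(\mu_k).\tag{9}$$
With (8), this proves the factor $\alpha$. The other factor is negative if $T<1/\alpha$, so assume $T\ge1/\alpha$.

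For $1\le i<k$, rotate $w$ so that it ends at the start of segment $i$. This multiplies $\beta(w)$ by $W_i/W_k'$, where
$$W_i=\frac{K(x_0,U_i)}{K(Y_i,U_i)},\qquad W'_k=\frac{K(x_0,U_0)}{K(Y_k,U_0)}.$$
Each distinct rotation arises from equally many shifts. Therefore
$$\mu_k\ \propto\ \sum_{i=1}^{k-1}W_i\delta_{Y_i}+W'_k\delta_{Y_k}\qquad(1\le k<L).\tag{10}$$
All these weights lie in $[\alpha,1/\alpha]$, because $K(y,u)\ge h(y,x)K(x,u)\ge\alpha K(x,u)$ for $x,y\in\mathcal Y$.

*Step 3: concentration.* We use the Poisson equation as in Glynn and Ormoneit (2002). Extend $(Y_i)$ to an infinite sequence by concatenating independent episodes. Set $W_i=0$ if segment $i$ executes no bootstrapped pair. Let $\mathcal F_i$ be the history up to the start of segment $i$. Then
$$\mathbb E[W_i\mid\mathcal F_i]=\kappa:=\sum_uK(x_0,u)\le1.$$

The sequence $(Y_i)$ is a Markov chain; call its kernel $\Phi$. Since $Y_L=Y_0$, the normalized expected visit counts $p$ form a stationary law. Each of these segments visits $x_0$ with probability at least $\alpha$, so $\Phi(y,\cdot)\ge\alpha\Phi(x_0,\cdot)$.

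Fix $x\in\mathcal Y$ and let $f=h_x-\langle p,h_x\rangle$, so that $|f|\le1$. The function $\Phi^jf$ has $p$-mean zero and oscillation at most $(1-\alpha)^j$. Thus $\psi=\sum_{j\ge0}\Phi^jf$ has oscillation at most $1/\alpha$ and satisfies $\psi-\Phi\psi=f$. It follows that
$$\sum_{i=1}^{k-1}W_if(Y_i)=\sum_{i=1}^{k-1}D_i+\kappa\big(\psi(Y_1)-\psi(Y_k)\big),$$
where
$$D_i=(W_i-\kappa)f(Y_i)+\kappa\big(\psi(Y_{i+1})-\Phi\psi(Y_i)\big).$$
The $D_i$ are martingale differences bounded by $2/\alpha$.

Let $Z_k$ be the maximum over $x$ of $|\sum_{i=1}^{k-1}D_i|$, and put $\ell=\ln(2e|\mathcal X|)$. Azuma's inequality gives
$$\mathbb P(Z_k>t)\le2|\mathcal X|e^{-\alpha^2t^2/(8k)},$$
and integrating yields $\mathbb EZ_k^2\le8k\ell/\alpha^2$.

On the event $\{k<L\}$, the weights in (10) sum to at least $\alpha k$. So $\|\mu_k-p\|\le(Z_k+2/\alpha)/(\alpha k)$ there. By Cauchy–Schwarz,
$$\mathbb E\big[\mathbf 1\{k<L\}\,\|\mu_k-p\|\big]\le\frac5{\alpha^2}\sqrt{\frac{\ell\,\mathbb P(L>k)}k}\qquad(k\ge1).\tag{11}$$

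*Step 4: summation.* Let $T^+\le1/(1-\gamma)$ be the largest value of $\mathbb EL$ over initial states in $\mathcal Y$. Splitting on whether the first segment visits $x_0$ gives
$$T^+\le1+\alpha(T-1)+(1-\alpha)T^+.$$
Hence $T^+\le T+1/\alpha\le2T$, and
$$\sum_kk\,\mathbb P(L>k)\le\mathbb E\sum_{k<L}(L-k)\le TT^+\le2T^2.$$
Splitting the next sum at $k=T$ and applying Cauchy–Schwarz to its tail,
$$\sum_{k\ge1}\sqrt{\frac{\mathbb P(L>k)}k}\le2\sqrt T+\Big(2T^2\sum_{k>T}k^{-2}\Big)^{1/2}\le4\sqrt T.$$
Combining this with (8), (9) and (11), and charging at most $G(p)$ for the term $k=0$,
$$TG(p)-\Delta(\pi^{\rm rot},M)\le G(p)\big(1+20\alpha^{-3}\sqrt{\ell T}\big)\le21\alpha^{-3}\sqrt{\ell/T}\;TG(p).$$
∎

### B.3. Finite datasets (Proposition 2)

Generate the data by drawing in advance an i.i.d. list of outcomes for each pair. For $N$ samples on $k$ points, the empirical law has $L_1$ error above $\epsilon$ with probability at most $(2^k-2)e^{-N\epsilon^2/2}$ (Weissman et al., 2003). Apply this with $k=|\mathcal X|+1$, apply Hoeffding's inequality to the rewards, and take a union bound over all pairs. With probability at least $1-\delta$, every known pair has transition error at most $\epsilon$ and reward error at most $\epsilon R_{max}$.

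Let $M^\circ$ equal the estimate on the known pairs and $M^*$ on $\mathfrak B$. It is admissible for the estimated model. Under any policy, the two processes can be coupled to disagree by time $t$ with probability at most $t\epsilon/2$. Hence
$$|\rho(\pi,M^*)-\rho(\pi,M^\circ)|\le\sum_{t\ge0}\gamma^t(1+t)\,\epsilon R_{max}=\frac{\epsilon V_{max}}{1-\gamma}.$$
Apply Theorems 2 and 4 in $M^\circ$, and use this bound for both policies being compared. ∎

### B.4. Bounded rewards (Proposition 3)

Policies form a product of simplices, which is compact. Each $\rho(\cdot,M)$ is continuous, being a uniform limit of polynomials in finitely many coordinates. The feasible sets are therefore closed. They decrease with $\Lambda$ and contain $\pi^{\rm cnt}$.

Suppose that each contained a policy with nominal return at least $\rho(\pi^{\rm cnt},\widehat M)+\eta$, for a fixed $\eta>0$. By compactness, so would their intersection. That policy would be feasible in (2) for $\Xi$, contradicting Theorem 2. ∎

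## C. Proof for the two-state setting (Theorem 6)

Write $\bar x$ for the state other than $x$.

*Stationary policies.* By Section B.1, a safe stationary policy has the baseline's kernel $K$. Its probabilities of probing, switching and staying at $x$ therefore express $K(x,\cdot)\in\mathbb R^2$ as a convex combination of
$$e_x,\qquad\gamma K(\bar x,\cdot),\qquad\gamma K(x,\cdot),$$
where $e_x$ is the unit vector of the probe at $x$. The first two vectors are linearly independent, and their midpoint is $K(x,\cdot)$. Their line misses the origin, so it also misses $\gamma K(x,\cdot)$. The combination is thus unique, and the policy is $\pi_b$.

*The program.* Write $|m|=m(1)+m(2)$. The baseline's switch flow at $x$ is
$$a_x=\frac{m(x)+\alpha m(\bar x)}{2(1-\alpha^2)},\qquad\alpha=\gamma/2.$$
Suppose that a feasible flow reduces it by $s_x\le a_x$. The flow equations read
$$(1-\gamma)\,q(x,\text{stay})=s_x-\gamma s_{\bar x}\ge0,$$
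and the gain is $s_1+s_2$. Hence $2\min_xa_x\le G(m)\le(1+1/\gamma)\min_xa_x$. For $\gamma\ge1/2$, this gives
$$J(m)\le G(m)\le J(m)+(1-\gamma)|m|,\qquad J(m)=\frac{|m|}{2-\gamma}-\frac{|m(1)-m(2)|}{2+\gamma}.\tag{12}$$

*The oracle.* From either state, a baseline segment is followed by another with probability $\lambda=\gamma/(2-\gamma)$. So $T=1/(1-\lambda)$ has the stated value, and $(1-\gamma)T\le1$. We have $|\bar m|=T$ and $\bar m(1)-\bar m(2)=1$. The bounds on $\Delta^{\rm or}(M)=G(\bar m)$ now follow from (12).

*Safe policies.* By Theorem 2 and (12), every safe $\pi$ satisfies
$$\Delta^{\rm or}(M)-\Delta(\pi,M)\ge\frac13\sum_{c\neq0}\theta^c|m_c(1)-m_c(2)|-1.$$

Encode the successive probe outcomes by signs $\xi_1,\xi_2,\dots$. Under the baseline, these are fair and independent of each other and of survival. A table of size $n$ determines $\xi_1+\dots+\xi_n$. Grouping the tables by this sum and using exchangeability,
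$$\sum_{|c|=n}\theta^c|m_c(1)-m_c(2)|\ \ge\ \lambda^n\,\frac{\mathbb E|\xi_1+\dots+\xi_n|}n\ \ge\ \frac{\lambda^n}{\sqrt{3n}}.$$
The last step is Hölder's inequality, since the sum has second moment $n$ and fourth moment at most $3n^2$.

For $\gamma\ge2/3$ we have $T\ge2$. So $\lambda^n\ge(1-1/T)^T\ge1/4$ for $n\le T$, and $\sum_{n\le T}n^{-1/2}\ge\sqrt T/2$. The gap is therefore at least
$$\frac{\sqrt T}{24\sqrt3}-1\ \ge\ \frac{\sqrt T}{42}-1.$$
∎
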